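# A SHORT CONVERGENCE PROOF FOR A CURSE-OF-DIMENSIONALITY-FREE METHOD FOR CERTAIN HJB PDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** McEneaney's max-plus method treats Hamilton–Jacobi–Bellman (HJB) equations whose Hamiltonian is a maximum of finitely many linear/quadratic Hamiltonians. Its main approximation theorem states that little value is lost in the associated control problem if switching is allowed only at multiples of a small time step $\tau$. We give a short proof under the original assumptions: uniformly dissipative dynamics, nonnegative quadratic state costs, and a gain condition. The restricted value function is convex, so a single step with a constant control shows that it is a supersolution up to an error of order $\tau$. One explicit quadratic function absorbs this error. The proof also gives rates. After $N$ iterations from zero, without pruning, the error is $(O(\tau)+O(e^{-\alpha N\tau}))|x|^2$ on the whole state space. The rate $\alpha>0$ and the constants are explicit, and depend only on bounds for the coefficients.

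**Key words.** Hamilton–Jacobi–Bellman equations, curse-of-dimensionality, max-plus algebra, switched linear systems, convexity, dissipation inequalities.

**AMS subject classifications.** 49L20, 49M25, 93C30, 65N15

## 1. Introduction.

Dynamic programming characterizes the value of a control problem by an HJB partial differential equation (PDE). Solving this PDE on a grid takes work exponential in the state dimension $n$. Max-plus methods [3] represent the solution as a maximum of simple functions instead. For equations of the form

$$0=\max_{m\in\{1,\dots,M\}}H^m(x,\operatorname{grad}V),\qquad V(0)=0,\tag{1.1}$$

with each $H^m$ linear/quadratic, McEneaney [7] found such a method whose cost is cubic in $n$, though exponential in the number of iterations.

The control problem behind (1.1) lets one switch freely among $M$ linear systems. Call its value $\widetilde V$. The method computes the value $\overline V$ obtained when switching is confined to multiples of $\tau$. It is justified by the main approximation result of [7], Theorem 4.12 there. Under Assumption Block $(A.m)$, recalled below, this says that for any $\overline\varepsilon>0$ and $R<\infty$ there is $\tau>0$ such that

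$$\widetilde V(x)-\overline\varepsilon\le\overline V(x)\le\widetilde V(x)\qquad\forall\,|x|\le R.\tag{1.2}$$

The proof in [7] reduces to a finite horizon, using a convergence theorem for the semigroup. It then replaces a nearly optimal switching signal by a piecewise constant one and compares the two trajectories. McEneaney and Kluberg [9] made the analysis quantitative (see also [8]). They obtained a truncation error $O(1/(N\tau))$ and, when the matrices $\Sigma^m$ defined below all coincide, a discretization error $O(\sqrt\tau)$.

The closest work to ours is that of Qu [10]. Her Lemma 4.2 is a qualitative finite-horizon approximation result, for which the payoff is shown by Gronwall's inequality to be continuous in the switching signal. She then obtains the error $O(\tau)+O(e^{-\alpha N\tau})$, for some $\alpha>0$, from a contraction theorem for indefinite Riccati flows in Thompson's metric. This requires an extra lower bound on the state costs [10, Assumption 3.2].

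Our proof of (1.2) does not approximate any switching signal or compare any two trajectories. It needs no contraction theorem and no viscosity theory. In outline, it runs as follows. A quadratic function $W$ satisfies

$$H^m(x,\operatorname{grad}W(x))\le-\alpha W(x)$$

for an explicit $\alpha>0$. The function $\overline V$ is convex, and testing its dynamic programming equation with one constant control gives

$$H^m(x,p)\le 9a^2\tau\,W(x)\qquad\text{for every subgradient $p$ of $\overline V$ at $x$},$$

where $a$ bounds the drift matrices. Integrating both inequalities along an arbitrary trajectory yields

$$0\le\widetilde V-\overline V\le\frac{9a^2}{\alpha}\,\tau\,W.$$

This contains (1.2), as well as the global estimate anticipated in [7, Remark 4.13]. The inequality for $W$ also gives exponential convergence of the iteration. Thus the orders found by Qu hold under $(A.m)$ alone, which we have not seen shown elsewhere.

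The ingredients have classical origins. Capuzzo Dolcetta and Ishii [2] used one-sided second-order bounds to get first-order rates in discrete dynamic programming. Turning a discrete value function into an approximate supersolution underlies the estimates of Krylov [6] and of Barles and Jakobsen [1]. Absorbing an error by means of a strict sub- or supersolution is a device of Ishii [5], and the integrated inequalities are dissipation inequalities in the sense of Willems [12]. The convexity of $\overline V$ was already observed in [7]. Our contribution is the way these ideas are combined. All steps are proved below, apart from two textbook facts about convex functions.

Section 2 sets up the problem, and Section 3 gives the dissipation inequality. The approximation theorem is proved in Section 4. Section 5 derives the error and cost of the algorithm, and Section 6 lists some remaining questions.

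## 2. Problem class and review of theory.

Let $\mathcal M=\{1,\dots,M\}$ and $\gamma>0$. For $m\in\mathcal M$, let $A^m,D^m\in\mathbb R^{n\times n}$ and $\sigma^m\in\mathbb R^{n\times k}$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The following is assumed throughout.

> $(A.m)$ The $D^m$ are symmetric, and there are $c_A,c_\sigma,c_D\in(0,\infty)$ with $\gamma^2/c_\sigma^2>c_D/c_A^2$ such that, for all $m\in\mathcal M$ and $x\in\mathbb R^n$,
> $$x^TA^mx\le-c_A|x|^2,\qquad|\sigma^m|\le c_\sigma,\qquad0\le x^TD^mx\le c_D|x|^2.$$

These are the hypotheses of [7], except that we allow the $D^m$ to be singular.

Let $\mathcal W=L_2^{loc}([0,\infty);\mathbb R^k)$, and let $\mathcal D_\infty$ be the set of measurable maps $\mu:[0,\infty)\to\mathcal M$. Given $x\in\mathbb R^n$, $\mu\in\mathcal D_\infty$ and $w\in\mathcal W$, the state $\xi$ and accumulated payoff $J_t=J_t(x,\mu,w)$ are defined by

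$$\dot\xi_t=A^{\mu_t}\xi_t+\sigma^{\mu_t}w_t,\quad\xi_0=x,\qquad J_t=\int_0^tL^{\mu_s}(\xi_s,w_s)\,ds,$$

where $L^m(y,v)\doteq\frac12y^TD^my-\frac{\gamma^2}2|v|^2$. The value function is

$$\widetilde V(x)\doteq\sup_{\mu\in\mathcal D_\infty}\ \sup_{w\in\mathcal W}\ \sup_{0\le T<\infty}J_T.$$

It is identified in [7] as a viscosity solution of (1.1), but we will not use that fact. With $\Sigma^m\doteq\gamma^{-2}\sigma^m(\sigma^m)^T$, the Hamiltonians are

$$\begin{aligned}H^m(y,p)&\doteq\max_{v\in\mathbb R^k}\big\{L^m(y,v)+p^T(A^my+\sigma^mv)\big\}\\&=\tfrac12y^TD^my+p^TA^my+\tfrac12p^T\Sigma^mp.\end{aligned}\tag{2.1}$$

The maximum is attained at $v=\gamma^{-2}(\sigma^m)^Tp$, which does not depend on $y$.

Fix any $\tau>0$. For $\phi:\mathbb R^n\to\mathbb R$, define

$$S^m_t[\phi](x)\doteq\sup_{w\in\mathcal W}\{J_t+\phi(\xi_t)\}\quad\text{with }\mu\equiv m,\qquad\bar S_\tau[\phi]\doteq\max_{m\in\mathcal M}S_\tau^m[\phi].$$

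Being defined by suprema, $\bar S_\tau$ is monotone and commutes with pointwise suprema. Let $\mathcal D^\tau_\infty$ consist of those $\mu$ which are constant on each interval $[j\tau,(j+1)\tau)$. The controls on these intervals can be chosen independently, so induction on $N$ gives

$$(\bar S_\tau)^N[\phi](x)=\sup_{\mu\in\mathcal D^\tau_\infty}\ \sup_{w\in\mathcal W}\{J_{N\tau}+\phi(\xi_{N\tau})\}.\tag{2.2}$$

As in [7], set

$$\overline V^N\doteq(\bar S_\tau)^N[0],\qquad\overline V\doteq\lim_{N\to\infty}\overline V^N.$$

The existence of the limit is checked in Lemma 4.1.

Finally, define

$$K\doteq\frac{c_A\gamma^2}{c_\sigma^2},\qquad\alpha\doteq c_A-\frac{c_D}K,\qquad a\doteq\max_{m\in\mathcal M}|A^m|,\qquad W(x)\doteq\frac K2|x|^2.$$

The gain condition $\gamma^2/c_\sigma^2>c_D/c_A^2$ says exactly that $\alpha>0$. Since $c_A\le a$, we have

$$|D^m|\le c_D\le aK,\qquad|\Sigma^m|\le c_A/K\le a/K.\tag{2.3}$$

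## 3. Convex supersolutions.

For convex $U:\mathbb R^n\to\mathbb R$, let $\partial U(y)$ be the set of $p$ such that $U(z)\ge U(y)+p^T(z-y)$ for all $z$. Such a $U$ is locally Lipschitz, and $\partial U(y)$ is never empty [11, Theorems 10.4 and 23.4].

**Lemma 3.1.** *Let $U:\mathbb R^n\to\mathbb R$ be convex and let $c\in\mathbb R$. Suppose $H^m(y,p)\le cW(y)$ for all $m\in\mathcal M$, $y\in\mathbb R^n$ and $p\in\partial U(y)$. Then, for any $x,\mu,w$, the function $t\mapsto J_t+U(\xi_t)$ is locally absolutely continuous, and*

$$\frac d{dt}\big[J_t+U(\xi_t)\big]\le cW(\xi_t)\qquad\text{for a.e. }t.$$

*Proof.* The functions $J$ and $\xi$ are locally absolutely continuous. So is $U(\xi)$, because $U$ is locally Lipschitz. Let $t>0$ be a point where $\xi$ and $U(\xi)$ are both differentiable, and take $p\in\partial U(\xi_t)$. The function $s\mapsto U(\xi_s)-p^T\xi_s$ has a minimum at $s=t$, so $\frac d{dt}U(\xi_t)=p^T\dot\xi_t$. Hence, for a.e. $t$, (2.1) gives

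$$\frac d{dt}\big[J_t+U(\xi_t)\big]=L^{\mu_t}(\xi_t,w_t)+p^T\dot\xi_t\le H^{\mu_t}(\xi_t,p)\le cW(\xi_t).\qquad\square$$

We first apply this to $W$ itself. By $(A.m)$ and (2.3),

$$H^m(y,Ky)\le\big(\tfrac12c_D-c_AK+\tfrac12c_AK\big)|y|^2=-\alpha W(y).$$

Therefore, along every trajectory,

$$\frac d{dt}\big[J_t+W(\xi_t)\big]\le-\alpha W(\xi_t)\qquad\text{for a.e. }t.\tag{3.1}$$

Integrating and using $W(\xi_T)\ge0$, we obtain

$$\alpha\int_0^TW(\xi_t)\,dt\le W(x)-J_T.\tag{3.2}$$

In particular, $0\le\widetilde V\le W$.

## 4. Discrete-time approximation.

We begin with the elementary properties of $\overline V$ (cf. [7, Theorems 4.2 and 4.4]).

**Lemma 4.1.** *The sequence $\overline V^N$ is nondecreasing. Its limit $\overline V$ is convex, and satisfies $0\le\overline V\le\widetilde V\le W$ and $\overline V=\bar S_\tau[\overline V]$.*

*Proof.* Replacing $w$ by zero after time $t$ makes the running payoff nonnegative from then on. By (2.2), it follows that

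$$J_t(x,\mu,w)\le\overline V^N(x)\qquad\forall\,\mu\in\mathcal D^\tau_\infty,\ w\in\mathcal W,\ t\in[0,N\tau].\tag{4.1}$$

Thus $0\le\overline V^N\le\overline V^{N+1}\le\widetilde V\le W$, and $\overline V=\sup_N\overline V^N$.

For fixed controls, $\xi_t$ is affine in $x$. Since $D^m\ge0$, each $J_{N\tau}$ is convex in $x$, and hence so is the supremum $\overline V$. Lastly, $\bar S_\tau[\overline V]=\sup_N\bar S_\tau[\overline V^N]=\overline V$. $\square$

The next lemma is the main step.

**Lemma 4.2.** *For all $m\in\mathcal M$, $x\in\mathbb R^n$ and $p\in\partial\overline V(x)$,*

$$H^m(x,p)\le9a^2\tau\,W(x).$$

*Proof.* We omit the superscript $m$. For every $h\in\mathbb R^n$ we have $p^Th\le\overline V(x+h)-\overline V(x)\le W(x+h)$. Maximizing over $|h|=r>0$ gives $|p|\le K(|x|+r)^2/(2r)$. Letting $r\to|x|$, we find $|p|\le2K|x|$. By (2.3), then,

$$|Ax+\Sigma p|\le3a|x|,\qquad|Dx+A^Tp|\le3aK|x|.\tag{4.2}$$

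Starting from $x$, use the constant controls $\mu\equiv m$ and $w\equiv\gamma^{-2}\sigma^Tp$. This $w$ attains the maximum in (2.1) at every state. Using $\overline V=\bar S_\tau[\overline V]$ and then the subgradient inequality, we get

$$0\ge J_\tau+\overline V(\xi_\tau)-\overline V(x)\ge J_\tau+p^T(\xi_\tau-x)=\int_0^\tau H(\xi_t,p)\,dt.\tag{4.3}$$

Here $\dot\xi=A\xi+\Sigma p$, so $\dot\xi_t=e^{tA}(Ax+\Sigma p)$. Also $|e^{tA}|\le1$, because $y^TAy\le0$ for all $y$. Hence $|\xi_t-x|\le3at|x|$ by (4.2). Since $H(\cdot,p)$ is convex, (4.2) further gives

$$H(\xi_t,p)\ge H(x,p)+(Dx+A^Tp)^T(\xi_t-x)\ge H(x,p)-9a^2Kt|x|^2.$$

Inserting this in (4.3) yields $0\ge\tau H(x,p)-9a^2\tau^2W(x)$. $\square$

The approximation theorem now follows by combining two integrated inequalities.

**Theorem 4.3.** *Assume $(A.m)$, and let $\kappa\doteq9a^2/\alpha$. For every $\tau>0$,*

$$0\le\widetilde V(x)-\overline V(x)\le\kappa\tau\,W(x)\qquad\forall\,x\in\mathbb R^n.$$

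*In particular, given $\overline\varepsilon>0$ and $R<\infty$, (1.2) holds for every $\tau>0$ with $\kappa KR^2\tau\le2\overline\varepsilon$.*

*Proof.* The lower bound is in Lemma 4.1. Take any $\mu\in\mathcal D_\infty$, $w\in\mathcal W$ and $T<\infty$. By Lemma 4.2, we may apply Lemma 3.1 with $U=\overline V$ and $c=9a^2\tau$. Using $\overline V(\xi_T)\ge0$ and then (3.2), we obtain

$$J_T\le\overline V(x)+9a^2\tau\int_0^TW(\xi_t)\,dt\le\overline V(x)+\kappa\tau\,[W(x)-J_T].$$

Thus $(1+\kappa\tau)J_T\le\overline V(x)+\kappa\tau W(x)$. Taking the supremum over $\mu,w,T$ gives

$$(1+\kappa\tau)\widetilde V(x)\le\overline V(x)+\kappa\tau W(x).$$

Since $\widetilde V\ge0$, the upper bound follows. $\square$

This completes the proof of [7, Theorem 4.12].

## 5. The algorithm.

The algorithm stops after finitely many applications of $\bar S_\tau$. The resulting error is again controlled by (3.1).

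**Theorem 5.1.** *Assume $(A.m)$, and let $\phi$ be any function with $0\le\phi\le W$. For all $\tau>0$ and $N\ge0$,*

$$\big|(\bar S_\tau)^N[\phi]-\overline V\big|\le e^{-\alpha N\tau}\,W.$$

*In particular, $\overline V$ is the only fixed point of $\bar S_\tau$ lying between $0$ and $W$.*

*Proof.* By monotonicity, both $(\bar S_\tau)^N[\phi]$ and $\overline V=(\bar S_\tau)^N[\overline V]$ lie between $\overline V^N$ and $(\bar S_\tau)^N[W]$. It suffices to bound the gap between these last two functions.

Fix $x$, $\mu\in\mathcal D^\tau_\infty$ and $w\in\mathcal W$. For $t\in[0,N\tau]$, let

$$F_t\doteq J_t+W(\xi_t)-\overline V^N(x).$$

By (4.1), $F_t\le W(\xi_t)$. Hence (3.1) gives $\dot F_t\le-\alpha W(\xi_t)\le-\alpha F_t$ a.e., and so

$$F_{N\tau}\le e^{-\alpha N\tau}F_0\le e^{-\alpha N\tau}W(x).$$

By (2.2), the supremum of $F_{N\tau}$ over $\mu$ and $w$ is $(\bar S_\tau)^N[W](x)-\overline V^N(x)$. $\square$

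In [7] the iterates are computed through their semiconvex duals. Gaubert, McEneaney and Qu [4] observed that, without pruning, one may equivalently propagate the quadratic forms directly. We recall this standard Riccati computation, with its proof.

**Proposition 5.2.** *Let $\phi(x)=\frac12x^TP_0x$, where $P_0$ is symmetric and $0\le P_0\le KI$. Define*

$$\begin{pmatrix}X_t\\Y_t\end{pmatrix}\doteq\exp\left[t\begin{pmatrix}-A^m&-\Sigma^m\\D^m&(A^m)^T\end{pmatrix}\right]\begin{pmatrix}I\\P_0\end{pmatrix}.$$

*For all $t\ge0$, $X_t$ is invertible and $S^m_t[\phi](x)=\frac12x^TP_tx$, where $P_t=Y_tX_t^{-1}$ is symmetric and $0\le P_t\le KI$.*

*Proof.* Omit the superscript $m$. Let $P_t$ be the maximal solution, starting from $P_0$, of

$$\dot P=A^TP+PA+D+P\Sigma P.$$

It is symmetric. For $t$ in its interval of existence and a.e. $s\in[0,t]$, completing the square gives

$$\frac d{ds}\Big[J_s+\tfrac12\xi_s^TP_{t-s}\xi_s\Big]=-\frac{\gamma^2}2\big|w_s-\gamma^{-2}\sigma^TP_{t-s}\xi_s\big|^2.\tag{5.1}$$

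The right side is nonpositive, and vanishes for a linear feedback control. Thus $S^m_t[\phi](x)=\frac12x^TP_tx$. Taking $w\equiv0$ shows $S_t^m[\phi]\ge0$, and (3.1) shows $S_t^m[\phi]\le W$. Therefore $0\le P_t\le KI$, and the solution exists for all $t\ge0$.

Finally, let $X$ solve $\dot X=-(A+\Sigma P)X$ with $X_0=I$, so that $X_t$ is invertible. With $Y=PX$, one finds $\dot X=-AX-\Sigma Y$ and $\dot Y=DX+A^TY$. These are therefore the matrices in the statement. $\square$

**Corollary 5.3.** *Assume $(A.m)$. For all $\tau>0$ and $N\ge1$,*

$$0\le\widetilde V-\overline V^N\le\big(\kappa\tau+e^{-\alpha N\tau}\big)W.$$

*The function $\overline V^N$ is a maximum of $M^N$ quadratic forms. Given the $M$ matrix exponentials of Proposition 5.2 at $t=\tau$, these forms can be computed in $O(NM^Nn^3)$ arithmetic operations.*

*Proof.* The error bound follows from Lemma 4.1 and Theorems 4.3 and 5.1. Since each $S^m_\tau$ commutes with maxima,

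$$\overline V^N=\max_{m_1,\dots,m_N}S^{m_1}_\tau\cdots S^{m_N}_\tau[0].$$

By Proposition 5.2, each of the $N$ operations in such a product takes a fixed number of $n\times n$ matrix multiplications and one inversion. $\square$

For example, an error of at most $\varepsilon W$, with $\varepsilon\in(0,1)$, is reached by taking

$$\tau=\frac{\alpha\varepsilon}{18a^2},\qquad N=\left\lceil\frac{18a^2}{\alpha^2\varepsilon}\log\frac2\varepsilon\right\rceil.$$

Neither choice involves $n$ or $M$.

**Remark 5.4.** The counterpart of Theorem 5.1 in [7] is Theorem 4.7. It is stated for small $\delta>0$ in a class of semiconvex functions with

$$0\le\phi\le c_A(\gamma-\delta)^2c_\sigma^{-2}|x|^2=2(1-\delta/\gamma)^2W.$$

A factor $\frac12$ appears to be missing from this bound, and with that factor the class is contained in ours. Some correction is necessary. Take $n=k=M=1$, $A=-1$, $\sigma=\gamma=c_A=c_\sigma=1$ and $D=c_D=\frac34$. The Riccati equation has the constant solutions $\frac12$ and $\frac32$. By (5.1), both $\frac14x^2$ and $\frac34x^2$ are fixed points of $\bar S_\tau$, and both satisfy the displayed bound when $\delta\le\frac1{10}$. The statement (1.2) does not involve this class and is unaffected.

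## 6. Future directions.

*Order of the error.* Theorem 4.3 is an upper bound. We do not know whether first order in $\tau$ is best possible.

*Pruning.* Practical implementations discard most of the $M^N$ quadratic forms. Qu [10] bounds the resulting error under her additional assumption. Our estimates concern the unpruned iteration, and it would be useful to extend them to pruning under $(A.m)$ alone.

*Linear and constant terms.* Inequality (4.3) remains available when the $H^m$ contain lower-order terms, provided $\overline V$ is finite. The open point for this approach is to find a replacement for $W$ whose strict dissipation controls the consistency error near the origin.
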